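# Online Graph Editing with a Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In $H$-free editing we add and delete as few edges as possible so that no induced copy of a fixed graph $H$ remains. Correlation clustering is the case where $H$ is the three-vertex path. Online, vertices arrive one at a time and the edits at each arrival are final. For correlation clustering, seeing a random $\epsilon$-fraction of the $n$ vertices in advance is known to reduce the competitive ratio to $\Theta(1/\epsilon)$. We determine the effect of such a sample for every $H$ on $h\ge3$ vertices except the four-vertex path, which we leave open. If $H$ is complete, is edgeless, or has three vertices, the optimal ratio for large $n$ is $\Theta(\epsilon^{-(h-2)})$. Otherwise it is $\Theta(n)$ for every fixed $\epsilon<1$. The new upper bounds follow from a polynomial-time algorithm, based on bagging, for all covering problems whose constraints have bounded size and satisfy an exchange property. Its ratio remains independent of $n$ when an oblivious adversary adds vertices to the sample.

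## 1 Introduction

Many tasks in unsupervised learning amount to correcting noisy pairwise data until it has a prescribed structure. A standard formulation is *$H$-free editing*: flip the fewest vertex pairs of a graph so that it has no induced copy of $H$. Graphs with no induced three-vertex path $P_3$ are disjoint unions of cliques, so $P_3$-free editing is correlation clustering. When corrected data is put to use as it arrives, corrections are hard to withdraw. This leads to the online problem, where the pairs between a new vertex and its predecessors must be settled on arrival.

Online correlation clustering has competitive ratio $\Omega(n)$ [Mathieu et al., 2010]. The hard input is two cliques joined by one edge, with that edge shown first. Lattanzi et al. [2021] showed that a random sample removes this obstacle. If an $\epsilon$-fraction of the vertices is revealed beforehand, the Pivot algorithm of Ailon et al. [2008] is $O(1/\epsilon)$-competitive. They suggested that this *semi-online* model should be useful for other problems.

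A small change to the problem can make even a very large sample insufficient. Let $H$ be the diamond, that is, $K_4$ minus an edge. Take two equal cliques joined by an edge $uv$, and add a vertex $w$ adjacent to everything. Deleting $uv$ makes this graph diamond-free. However, if $w$ is unsampled and arrives last, the algorithm sees no diamond before $w$ and so must keep $uv$. In a diamond-free graph, $w$ is adjacent to all of a clique or to at most one of its vertices. With $uv$ present, it cannot be adjacent to all of both cliques. The algorithm therefore pays $\Omega(n)$.

For which editing problems does a sample give a ratio independent of $n$? When it does, what is the best dependence on $\epsilon$?

**Our Contributions.** We answer both questions for every $H$ on $h\ge3$ vertices other than the four-vertex path $P_4$ (Theorem 5). For large $n$, the optimal ratios are as follows.

| Forbidden graph $H\neq P_4$ | Optimal ratio |
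|---|---|
| $P_3$ or its complement | $\Theta(1/\epsilon)$ [Lattanzi et al., 2021] |
| complete or edgeless | $\Theta(\epsilon^{-(h-2)})$ |
| every other graph | $\Theta(n)$ for each fixed $\epsilon<1$ |

Our upper bounds come from a general theorem about covering. The objects to be bought are $k$-sets of vertices, each available only when its last vertex arrives, and each constraint spans at most $r$ vertices. If the constraints satisfy an exchange property, we obtain ratio $O(\epsilon^{-(r-k)})$ in polynomial time. The exponent is optimal, and every constraint shape that lacks the property forces a linear ratio. The theorem also applies to vertex deletion for any finite family of forbidden induced subgraphs. With a larger exponent, it tolerates oblivious corruptions of the sample.

The analysis of semi-online Pivot starts from an algorithm that is competitive in random order. That route is closed here: we show that $K_5$-free editing has ratio $\Omega(n^{1/3})$ in random order. Instead we run an offline algorithm on many random halves of the sample and average its decisions. The key fact is that only a few small sets of vertices can have a large joint effect on this average, however unstable the offline algorithm is. We recognize each such set as soon as it has arrived, and pay a constant for it.

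**Additional related work.** Online algorithms with a sample were studied for the secretary problem by Kaplan et al. [2020], and for Steiner tree, facility location and load balancing by Argue et al. [2022]. Gupta et al. [2024] and Hebbar et al. [2026] treat set cover, building on random-order algorithms. There a set can be bought at any time, whereas our difficulty is that the chance to buy expires. Davies et al. [2025] study $\ell_p$ objectives for correlation clustering and separate the sample model from random order for $p=\infty$. Online forbidden-subgraph problems have been studied with advice or delayed decisions [Komm et al., 2016, Chen et al., 2021].

Averaging over resamples is the bagging method of Breiman [1996]. Soloff et al. [2024] proved that it stabilizes any bounded algorithm against the removal of one point; see also Barber and Samworth [2026]. Our Lemma 1 is a higher-order statement of this kind, and a form of the smoothing property of noise operators [O'Donnell, 2014]. Our linear lower bounds borrow two ideas from offline hardness proofs. One is the use of gadgets that protect a pair from editing [Cai and Cai, 2015]. The other is induction by removing vertices of extreme degree [Aravind et al., 2017, Marx and Sandeep, 2022].

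## 2 Semi-Online Model for Graph Editing

An adversary fixes an input on a set $V$ of $n$ vertices with distinct identifiers. The algorithm knows $n$. In the *offline phase* it sees the input restricted to a uniformly random set $S$ of $\epsilon n$ vertices, where $0<\epsilon<1$. In the *online phase* the other vertices arrive in adversarial order.

**Definition 1** (Semi-Online $H$-Free Editing). *The input is a graph $G$ on $V$. A pair of vertices is revealed when both are present, and at that step the algorithm irrevocably decides whether to flip it. The final graph must be $H$-free, meaning that it has no induced copy of $H$. The cost is the number of flips.*

Let ALG and OPT be the costs of the algorithm and of the offline optimum. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on every input. Our lower bounds use the following consequence of this definition.

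**Observation 1.** *As long as what it has seen is consistent with an input having $\mathrm{OPT}=0$, an algorithm with finite ratio almost surely pays nothing.*

For $H=P_3$, an arriving vertex must join one existing clique or start a new one. This is semi-online correlation clustering, for which the following is known.

**Theorem 1.** *[Lattanzi et al., 2021] For $H=P_3$, semi-online Pivot is $O(1/\epsilon)$-competitive. For $n$ large enough in terms of $\epsilon$, every algorithm has ratio $\Omega(1/\epsilon)$.*

Our algorithm is easiest to describe as a covering algorithm.

**Definition 2** (Semi-Online $(k,r)$-Covering). *An* element *is a $k$-subset of $V$. A* constraint *is a nonempty set $Q$ of elements whose union $V(Q)$ has at most $r$ vertices. The input is an arbitrary family of constraints, and $Q$ is revealed once $V(Q)$ is present. The algorithm must buy an element of every constraint, at unit cost per element. An element inside $S$ can be bought only in the offline phase. Any other element can be bought only when its last vertex arrives.*

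**Definition 3** (Exchange Property). *A constraint $Q$ has the exchange property if for every $e\in Q$ and $v\in V(Q)\setminus e$ there is $u\in e$ with $(e\setminus\{u\})\cup\{v\}\in Q$.*

For $k=1$ the property always holds. For $k=2$ it says that $Q$ is a complete multipartite graph. In particular, $K_h$-free editing is a $(2,h)$-covering problem with the exchange property. The constraints are the edge sets of the $h$-cliques, and buying an edge means deleting it. Adding edges never helps.

Throughout, hidden constants depend only on $H$, or on $k$ and $r$. We write $d=r-k$ and $b=\binom rk$.

For $Z\subseteq V$, let $M(Z)$ be the following greedy cover of the constraints inside $Z$. Scan them in lexicographic order, and take all elements of each constraint that is not yet covered. For an element $e$, define
$$f_e(Z)=\mathbf 1[e\in M(Z\cup e)].$$
For $f:2^V\to\mathbb R$ and $T\subseteq V$, the joint effect of $T$ on $f$ is
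$$D_Tf(Z)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(Z\cup T').$$
A *candidate* is a pair $(e,T)$, where $e$ is an element, $T\subseteq V\setminus e$ and $|T|\le d$.

**Semi-Online Bagging**

1. Form $S'$ by keeping each vertex of $S$ independently with probability $1/2$.
2. Draw $N=n^r$ independent *bags* $Z_1,\dots,Z_N$. Each contains every vertex of $S'$ independently with probability $1/2$.
3. The *score* of a candidate is $\sigma(e,T)=\frac1N\sum_i D_Tf_e(Z_i)$. The candidate is *heavy* if its score is at least $\theta=1/(b2^d)$.
4. In the offline phase, buy $e$ for every heavy $(e,T)$ with $e\cup T\subseteq S$.
5. When $v$ arrives, consider each heavy $(e,T)$ for which $v$ is the last vertex of $e\cup T$. Buy all $k$-subsets of $e\cup\{v\}$ that contain $v$.

The score of $(e,T)$ depends only on constraints inside $S\cup e\cup T$, so it can be computed when it is needed. The running time is polynomial for fixed $r$.

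## 3 Covering Using a Random Sample

In this section we prove our main algorithmic result.

**Theorem 2.** *If every constraint has the exchange property, semi-online Bagging always produces a cover and is $O(\epsilon^{-(r-k)})$-competitive. This holds even if the arrival order depends on the sample and on the algorithm's random choices.*

The next theorem shows that the exponent, the exchange property and (for $r>2k$) the sample are all needed.

**Theorem 3.** *Fix a constraint $F$ spanning exactly $r>k$ vertices, and consider inputs whose constraints are all isomorphic to $F$. For $n$ large enough in terms of $\epsilon$ and $r$:*

*(a) Every semi-online algorithm has ratio $\Omega(\epsilon^{-(r-k)})$.*

*(b) If $F$ lacks the exchange property, every semi-online algorithm has ratio $\Omega((1-\epsilon)n)$.*

*(c) With no sample and a uniformly random arrival order, every algorithm has ratio $\Omega(n^{1-k/(r-k)})$.*

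*Parts (a) and (c) also hold for $K_h$-free editing, with $k=2$ and $r=h\ge3$.*

*Proof.* Fix $e\in F$. Take $m$ copies of $F$ that share $e$ and are otherwise disjoint, and pad with unconstrained vertices. Call the $d$ private vertices of a copy its *petal*. Here $\mathrm{OPT}=1$. If no petal is fully present when $e$ must be decided, the algorithm does not buy $e$, by Observation 1. It then pays at least $m$.

For (a), we may assume $\epsilon^{-d}\ge2$. Set $m=\lfloor\epsilon^{-d}/2\rfloor$ and let the unsampled vertices of $e$ arrive first. Some petal lies in $S$ with probability at most $m\epsilon^d\le1/2$, so the expected cost is at least $m/2$.

For (c), set $m=\lfloor(n-k)/d\rfloor$ and $t=(2m)^{-1/d}$. Give the vertices independent uniform arrival times in $[0,1]$. All of $e$ arrives by time $t$ with probability $t^k$. Independently, no petal is complete at time $t$ with probability at least $1/2$. The expected cost is at least $mt^k/2=\Omega(n^{1-k/d})$.

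When $F=K_h$, the union of the copies has no other $h$-clique. A prefix with no complete petal extends by isolated vertices to a $K_h$-free graph. Both arguments therefore apply to editing.

For (b), let $e$ and $v$ violate the exchange property. Glue $m=\Omega(n)$ copies of $F$ along $e\cup\{v\}$, so that again $\mathrm{OPT}=1$. With probability $1-\epsilon$ the vertex $v$ is unsampled, and we let it arrive last. No constraint is visible earlier, so the algorithm buys only elements containing $v$. No element of $F$ containing $v$ lies inside $e\cup\{v\}$. Hence each purchase covers at most one copy. $\square$

The proof of Theorem 2 has two parts. We first show that every constraint contains a heavy candidate, which gives feasibility. We then show that heavy candidates are rare.

### 3.1 Bagging Preliminaries

The following inequality bounds all the joint effects of an averaged function at once.

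**Lemma 1.** *Let $X$ contain each $v\in V$ independently with probability $p_v\in(0,1)$. Let $Z$ contain each vertex of $X$ independently with probability $1/2$. Put $\lambda_T=\prod_{v\in T}(p_v/4)$. Then every $f:2^V\to\mathbb R$ satisfies*
$$\sum_{T\subseteq V}\lambda_T\;\mathbb E\Big[\big(\mathbb E[D_Tf(Z)\mid X]\big)^2\Big]\le\mathbb E[f(Z)^2].$$

*Proof.* First let $V=\{v\}$, and write $p=p_v$, $x=f(\emptyset)$ and $y=f(\{v\})$. The term for $T=\emptyset$ equals $(1-p)x^2+p(x+y)^2/4$. Since $D_{\{v\}}f(Z)\in\{0,y-x\}$, the term for $T=\{v\}$ is at most $p(y-x)^2/4$. Their sum is at most $(1-p)x^2+p(x^2+y^2)/2=\mathbb E[f(Z)^2]$.

For general $V$, give functions the norm $\mathbb E[f(Z)^2]^{1/2}$. Define a linear map $\Phi$ into the Euclidean space indexed by pairs of subsets of $V$:
$$(\Phi f)(Y,T)=\sqrt{\mathbb P(X=Y)\,\lambda_T}\;\,\mathbb E[D_Tf(Z)\mid X=Y].$$
The lemma says that $\|\Phi\|\le1$, and we have proved this for the one-vertex maps $\Phi_v$.

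If $f(Z)=\prod_v g_v(Z\cap\{v\})$, then $D_Tf(Z)=\prod_vD_{T\cap\{v\}}g_v(Z\cap\{v\})$. Independence across vertices gives $\Phi f=\bigotimes_v\Phi_vg_v$. Such products span the domain, which is the Hilbert tensor product of the one-vertex domains. Hence $\Phi=\bigotimes_v\Phi_v$, and $\|\Phi\|=\prod_v\|\Phi_v\|\le1$. $\square$

The sample has a fixed size, so its vertices are not independent. Step 1 of the algorithm corrects for this, by the next lemma. Its proof is in Section B.

**Lemma 2.** *Let $R$ be a uniform $s$-subset of an $m$-set, where $1\le s\le m$. Let $R'$ keep each member of $R$ independently with probability $1/2$. Let $X$ contain each member of the $m$-set independently with probability $s/(2m)$. Then $\mathbb P(R'=Y)\le C\,\mathbb P(X=Y)$ for all $Y$, where $C$ is an absolute constant.*

### 3.2 Covering Every Constraint

**Lemma 3.** *For every choice of bags and every arrival order, the algorithm covers each constraint $Q$ that has the exchange property.*

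*Proof.* For any $Z$, the set $M(Z\cup V(Q))$ contains an element of $Q$. Inclusion–exclusion gives $f(Z\cup Y)=\sum_{T\subseteq Y}D_Tf(Z)$ for all $f$, $Z$ and $Y$. Therefore
$$1\le\sum_{e\in Q}f_e\big(Z\cup(V(Q)\setminus e)\big)=\sum_{e\in Q}\;\sum_{T\subseteq V(Q)\setminus e}D_Tf_e(Z).$$
Average this over the bags. There are at most $b2^d$ terms, so some $(e,T)$ with $e\in Q$ and $T\subseteq V(Q)\setminus e$ is heavy.

If $e\cup T\subseteq S$, the algorithm buys $e$ offline. Otherwise let $v$ be the last vertex of $e\cup T$. If $v\in e$, Step 5 buys $e$. If $v\in T$, it buys $(e\setminus\{u\})\cup\{v\}$ for every $u\in e$. One of these belongs to $Q$ by the exchange property. $\square$

### 3.3 Bounding the Cost

Let $B$ be the number of heavy candidates. Each causes at most $k$ purchases, so
$$\mathrm{ALG}\le kB.\tag{1}$$
For a fixed input, $B$ is a function of the bags alone. It does not depend on the arrival order.

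**Lemma 4.** *Suppose $S'$ is replaced by a set $X$ containing each $v$ independently with probability $p_v\in[p,\bar p]\subset(0,1)$. Then $\mathbb E B=O\big((\bar p/p)^k\,p^{-d}\big)\,\mathrm{OPT}$.*

*Proof.* If $\mathrm{OPT}=0$, there are no constraints and all scores are zero. So assume $\mathrm{OPT}\ge1$. Let $E^*$ be an optimal cover and let $Z$ be one bag.

The constraints selected by the greedy scan share no elements. Each has at most $b$ elements, one of which is in $E^*$. Thus $|M(Z)|\le b\,|\{e\in E^*:e\subseteq Z\}|$, and $\mathbb E|M(Z)|\le b(\bar p/2)^k\,\mathrm{OPT}$.

The function $f_e$ does not depend on $Z\cap e$, and $e\in M(Z)$ implies $e\subseteq Z$. Hence $\mathbb Ef_e(Z)=\mathbb P(e\in M(Z))/\mathbb P(e\subseteq Z)$. Since $f_e^2=f_e$, we obtain
$$\sum_e\mathbb E[f_e(Z)^2]\le(p/2)^{-k}\,\mathbb E|M(Z)|\le b(\bar p/p)^k\,\mathrm{OPT}.\tag{2}$$

Given $X$, a score is the mean of $N$ independent, identically distributed variables of absolute value at most $2^d$. So
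$$\mathbb E[\sigma(e,T)^2]\le\mathbb E\Big[\big(\mathbb E[D_Tf_e(Z)\mid X]\big)^2\Big]+\frac{4^d}{N}.$$
There are at most $(d+1)n^r$ candidates, and each has $\lambda_T\ge(p/4)^d$. Summing over candidates, and applying Lemma 1 to each $f_e$ and then (2), gives
$$\theta^2\,\mathbb EB\le\sum_{(e,T)}\mathbb E[\sigma(e,T)^2]\le(4/p)^d\,b(\bar p/p)^k\,\mathrm{OPT}+(d+1)4^d.$$
The last term is $O(\mathrm{OPT})$. $\square$

By Lemma 2, the true value of $\mathbb EB$ is at most $C$ times its value in Lemma 4 with $p=\bar p=\epsilon/2$. Together with (1) and Lemma 3, this proves Theorem 2.

Taking $k=1$, with the vertex sets of the forbidden subgraphs as constraints, gives the following.

**Corollary 1.** *Fix a family of graphs with at most $r$ vertices each. Suppose each vertex must be irrevocably accepted or rejected when it appears, and no set of accepted vertices may induce a member of the family. Then minimizing the number of rejections has a polynomial-time $O(\epsilon^{-(r-1)})$-competitive semi-online algorithm.*

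## 4 Random Sample with Adversarial Corruptions

We now use the corruption model of Lattanzi et al. [2021], with $0<\alpha<\epsilon$. The adversary first fixes a set $A$ of $\alpha n$ vertices. A uniform set $R$ of $(\epsilon-\alpha)n$ vertices is then drawn from $V\setminus A$. The algorithm receives $S=A\cup R$ without being told which vertices are in $A$. It needs no modification.

**Theorem 4.** *If every constraint has the exchange property, semi-online Bagging is $O((\epsilon-\alpha)^{-r})$-competitive in this model.*

*Proof.* Lemma 3 and (1) hold for any sample. The set $S'\cap A$ contains each vertex of $A$ independently with probability $1/2$, and it is independent of $S'\cap R$. Apply Lemma 2 to $S'\cap R$ within $V\setminus A$. Then apply Lemma 4 with $\bar p=1/2$ and $p=\frac{\epsilon-\alpha}{2(1-\alpha)}\ge\frac{\epsilon-\alpha}2$. $\square$

We do not know whether this exponent is optimal.

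## 5 Classifying the Forbidden Subgraphs

We can now state the classification.

**Theorem 5.** *Let $H\ne P_4$ have $h\ge3$ vertices, and let $n$ be large enough in terms of $H$ and $\epsilon$.*

*(a) If $H$ is complete, is edgeless, or has three vertices, the optimal ratio of semi-online $H$-free editing is $\Theta(\epsilon^{-(h-2)})$.*

*(b) Otherwise the optimal ratio is $\Omega((1-\epsilon)n)$ and $O(\epsilon^{-(h-1)}n)$.*

*Both upper bounds are achieved in polynomial time.*

Complementing both $G$ and $H$ does not change the problem. Part (a) therefore follows from Theorem 1 for $P_3$, and from Theorems 2 and 3 for $K_h$.

For the upper bound in (b), we may assume by complementation that $H$ has no isolated vertex. Run the algorithm of Corollary 1 and delete every edge at a rejected vertex. The result is $H$-free, and each rejection costs at most $n$ flips. The optimal number of rejections is at most OPT, since one can reject an endpoint of each optimally flipped pair. This gives the bound.

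**Proof Overview of the Lower Bound:** We generalize the diamond example to a *trap*. This is a graph that can be repaired with $O(1)$ flips, but only with $\Omega(n)$ flips once all pairs avoiding one vertex $w$ are fixed. We build traps for all 2-connected graphs that are not complete, for stars with at least three leaves, and for two small graphs. Traps for $H$ can also be built from traps for $H$ minus its vertices of minimum, or of maximum, degree. A structural argument shows that these constructions reach every graph in (b). The full proof is in Section A.

## 6 Conclusion

Among $H$-free editing problems with $h\ge3$ and $H\ne P_4$, a sample gives a ratio independent of $n$ exactly for correlation clustering, clique removal and their complements. For cliques on five or more vertices it does so even though random arrival order does not. The algorithm uses only the size of the constraints and the exchange property, so it also applies to vertex deletion and to hypergraphs.

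We were not able to settle $H=P_4$, which is cograph editing. The $O(\epsilon^{-3}n)$ bound of Section 5 holds for it, but we have neither a ratio independent of $n$ nor a lower bound that grows with $n$.

## A Analysis: Proof of the Lower Bound in Theorem 5(b)

All copies in this section are induced.

**Definition 4** (Trap). *An $m$-trap for $H$ is a graph $G$ with a vertex $w$ and a* core *$K\subseteq V(G)\setminus\{w\}$ such that:*

- *(T1) $G-w$ is $H$-free.*
- *(T2) $G$ can be made $H$-free by flipping pairs inside $K$.*
- *(T3) For every setting of the pairs between $w$ and $K$, the resulting graph has a list of $m$ copies of $H$ in which each vertex outside $K\cup\{w\}$ occurs at most once. A copy inside $K\cup\{w\}$ may be repeated.*

*We call $H$* hard *if there is a constant $c$ such that, for every $m\ge1$, it has an $m$-trap with $|K|\le c$ and at most $cm$ vertices.*

Complementing a trap shows that hardness is preserved under complementation.

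**Lemma 5.** *If $H$ is hard, every algorithm has ratio $\Omega((1-\epsilon)n)$ for $n\ge c$.*

*Proof.* By complementation, assume $H$ has no isolated vertex. Take an $m$-trap with $m=\lfloor n/c\rfloor$ and pad it with isolated vertices. By (T2), $\mathrm{OPT}\le c^2$.

With probability $1-\epsilon$ the vertex $w$ is unsampled, and we let it arrive last. Until then, the input is consistent with the graph in which $w$ is isolated, which is $H$-free by (T1). By Observation 1, the algorithm flips only pairs at $w$. Apply (T3) to its setting of the pairs between $w$ and $K$. Each listed copy must contain a flipped pair $wz$ with $z\notin K$, and these $m$ pairs are distinct. $\square$

Let $\mathcal G$ consist of all complete graphs, all edgeless graphs (including the graph with no vertices), $P_3$, its complement $\overline{P_3}$, and $P_4$. This family is closed under complementation. It remains to show that every graph outside $\mathcal G$ is hard.

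### A.1 Two General Constructions

Two vertices are *true twins* if they have the same closed neighborhood, and *false twins* if they have the same open neighborhood. A *blow-up outside $Y$* replaces each vertex not in $Y$ by a class of $m$ clones. In a *clique blow-up* all classes are cliques, and in an *independent blow-up* all are independent sets.

If $H$ has no true twins, a copy of $H$ in a clique blow-up uses at most one clone from each class. So clique blow-ups preserve $H$-freeness. Likewise, independent blow-ups preserve it if $H$ has no false twins.

**Lemma 6.** *If $H$ is not complete, it has a non-edge $xy$ such that, for every $m$, some blow-up of $H+xy$ outside $\{x,y\}$ is $H$-free. If $H$ is not edgeless, the same holds for some edge $xy$ and the graph $H-xy$.*

*Proof.* The second statement is the complement of the first. If $H$ has no false twins, take any non-edge $xy$. The graph $H+xy$ is $H$-free, and so is its independent blow-up.

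Otherwise let $x,y$ be false twins. Write $\tau(J)$ for the number of distinct closed neighborhoods in a graph $J$. This number is unchanged by clique blow-ups and cannot grow when we pass to an induced subgraph.

The vertex $x$ has no true twin in $H$. Indeed, such a twin would be adjacent to $x$, hence to $y$, which would make $x$ adjacent to $y$. Similarly $y$ has no true twin. Adding $xy$ changes only the closed neighborhoods of $x$ and $y$, and makes them equal. Thus $\tau(H+xy)<\tau(H)$, so the clique blow-up of $H+xy$ is $H$-free. $\square$

We call these blow-ups *gadgets*. In the first, $xy$ is an edge, and in the second it is a non-edge. In either one, flipping $xy$ creates $m$ copies of $H$ that share only $x$ and $y$.

**Lemma 7.** *Every 2-connected graph $H$ that is not complete is hard.*

*Proof.* Take a copy $H_0$ of $H$, choose a vertex $w$ of it, and let $K$ be its other vertices. For each $z\in K$, attach a new gadget by identifying $x,y$ with $w,z$. Use the gadget in which $xy$ has the same status as $wz$ has in $H_0$. The resulting graph $G$ has $O(m)$ vertices.

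In $G-w$, each gadget meets the rest of the graph in one vertex. A 2-connected subgraph therefore lies in one gadget, which is $H$-free, or in $H_0-w$, which is too small. This gives (T1).

Deleting all edges inside $K$ leaves gadgets that meet only at $w$. A 2-connected subgraph again lies in one gadget, which gives (T2).

For (T3), if no pair between $w$ and $K$ is changed, list $H_0$ $m$ times. Otherwise use the $m$ copies in the gadget of a changed pair. $\square$

**Lemma 8.** *Let $L$ and $U$ be the sets of vertices of minimum and of maximum degree in $H$. If $H-L$ or $H-U$ is hard, then so is $H$.*

*Proof.* By complementation it suffices to treat $H-L$. Take an $m$-trap for $H-L$, with the lists given by (T3) for each of the at most $2^c$ settings. For every entry of every list, add a new copy of $H[L]$. Join it to the listed copy of $H-L$ as in $H$. The graph still has $O(m)$ vertices, and it satisfies (T3) for $H$ with the same $w$ and $K$.

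Every new vertex has degree equal to the minimum degree of $H$. Deleting $w$ or flipping pairs inside $K$ does not increase this degree. In any copy of $H$, new vertices can therefore only play the roles of vertices of $L$. A copy of $H$ violating (T1) or (T2) would thus give a copy of $H-L$ violating the same condition in the original trap. $\square$

### A.2 Three Base Cases

The *paw* is a triangle with one pendant vertex. The *bull* is a triangle with one pendant vertex at each of two corners.

**Lemma 9.** *The paw, the bull, and the stars $K_{1,t}$ with $t\ge3$ are hard.*

*Proof.* In each case we give a graph $J$ with vertices $u,v,w$ such that:

- $J-w$ is $H$-free;
- flipping $uv$ makes $J$ $H$-free;
- every setting of $wu$ and $wv$ leaves a copy of $H$.

The paw and the bull have no false twins, and these stars have no true twins. So the appropriate blow-up of $J$ outside $\{u,v,w\}$ is an $m$-trap with core $\{u,v\}$.

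*Paw.* Let $J$ have edges $uv,ua,va,ub,vb,wa$. Then $J-w$ is a diamond and $J-uv$ is bipartite, so both are paw-free. If $w$ is adjacent to neither $u$ nor $v$, then $\{u,v,a,w\}$ is a paw. If it is adjacent to $u$, then $\{w,u,a,b\}$ is a paw. The case of $v$ is symmetric.

*Bull.* Let $J$ consist of the triangles $uvw$, $abc$, $a'b'c'$ and the edges $ua,wb,va',wb'$. A bull needs a triangle with two nonadjacent outside neighbors. In $J-w$ and $J-uv$, the only triangles are $abc$ and $a'b'c'$. Their outside neighbors lie in the edges $uw$ and $vw$ respectively, so both graphs are bull-free.

If $wu$ is absent, then $\{a,b,c,u,w\}$ is a bull, and the case of $wv$ is symmetric. If both are present, then $\{u,v,w,a,a'\}$ is a bull.

*Stars.* A graph contains $K_{1,t}$ exactly when some vertex has $t$ pairwise nonadjacent neighbors. For $t=3$, let $J$ consist of the path $u,a,c,b,v$, a vertex $w$ adjacent to these five vertices, and a vertex $z$ adjacent to $a,c,b$.

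In $J+uv$, the neighborhood of $w$ is a 5-cycle and that of $c$ is a 4-cycle. The neighborhoods of $a$ and $b$ are copies of $P_4$, and those of $u,v,z$ are copies of $P_3$. In $J-w$, every neighborhood is a single vertex, or has three vertices and contains an edge. None of these has an independent set of size three.

If $wu$ is absent, then $a$ has the independent neighbors $u,w,z$, and the case of $wv$ is symmetric. If both are present, then $w$ has the independent neighbors $u,c,v$.

For $t>3$, attach $t-3$ private leaves to each of $w,a,b$. This raises the independence numbers of their neighborhoods by exactly $t-3$, so all three properties persist. $\square$

### A.3 Completing the Classification

**Lemma 10.** *Every graph outside $\mathcal G$ is hard.*

*Proof.* Let $H$ be a counterexample with the fewest vertices, so $h\ge4$. Its complement is also a smallest counterexample, so everything we prove about $H$ holds for $\overline H$ too. By Lemma 7, neither graph is 2-connected. By Lemma 8, both $H-L$ and $H-U$ lie in $\mathcal G$. Note that a disconnected member of $\mathcal G$ is edgeless or is $\overline{P_3}$.

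*Step 1: $H$ has no universal or isolated vertex.* Suppose $z$ is universal. Then $H-z$ is disconnected, since otherwise $H$ would be 2-connected. Hence $U=\{z\}$, and $H-z$ is edgeless or is $\overline{P_3}$. So $H$ is a star or the paw, contradicting Lemma 9. Complementation rules out isolated vertices.

*Step 2: $H$ has minimum degree $1$ and maximum degree $h-2$.* Since $H$ is not 2-connected, there are a vertex $z$ and a partition of the other vertices into nonempty sets $V_1,V_2$ with no edges between them. Suppose $H$ has no leaf. Then $|V_1|,|V_2|\ge2$, so $\overline H$ contains a 2-connected complete bipartite graph on $V_1\cup V_2$.

As $\overline H$ is not 2-connected, $z$ has at most one neighbor in $\overline H$. Every other vertex has at least two, so $U=\{z\}$. Now $H-z$ is a disconnected member of $\mathcal G$ with at least four vertices, and is therefore edgeless. But then every vertex other than $z$ has degree at most one, a contradiction. So $H$ has a leaf, and by complementation its maximum degree is $h-2$.

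It follows that $H$ is connected. If $h=4$, these degrees force $H=P_4$. Hence $h\ge5$.

*Step 3: $|L|=|U|=2$.* Suppose there is only one leaf. Then $H-L$ is a connected member of $\mathcal G$ with at least four vertices. If it is complete, the neighbor of the leaf is universal in $H$. If it is $P_4$, one of its ends is a second leaf of $H$. Both are impossible, so $|L|\ge2$, and by complementation $|U|\ge2$.

Each vertex of $U$ is adjacent to at least $|L|-1$ leaves, and no leaf has two neighbors. Thus $2(|L|-1)\le|L|$, which gives $|L|=2$. By complementation, $|U|=2$.

*Step 4: $H$ is the bull.* Each vertex of $U$ is adjacent to one leaf and misses the other, so it is adjacent to all remaining vertices. Thus $H-L$ is a member of $\mathcal G$ with two universal vertices, and must be complete. Then $H-U$ is $K_{h-4}$ together with two isolated vertices. This lies in $\mathcal G$ only if $h=5$. So $H$ is the bull, contradicting Lemma 9. $\square$

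Lemmas 5 and 10 complete the proof of Theorem 5.

## B Omitted Proofs

*Proof of Lemma 2.* Both $R'$ and $X$ are uniform given their sizes. It therefore suffices to bound
$$\varphi(j)=\frac{\mathbb P(\mathrm{Bin}(s,1/2)=j)}{\mathbb P(\mathrm{Bin}(m,s/(2m))=j)},\qquad 0\le j\le s.$$
For $j<s$,
$$\frac{\varphi(j+1)}{\varphi(j)}=\frac{(s-j)(2m-s)}{(m-j)s}=1+\frac{(m-s)(s-2j)}{(m-j)s}.$$
So $\varphi$ attains its maximum at $j=\lceil s/2\rceil$. Both binomials have mean $s/2$ and variance between $s/4$ and $s/2$, and this $j$ is within $1/2$ of the mean. By Stirling's formula, both probabilities are $\Theta(s^{-1/2})$, with absolute constants. Hence $\varphi$ is bounded by an absolute constant. $\square$
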